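\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[margin=1in]{geometry}
\allowdisplaybreaks

\newcommand{\ddr}{\mathrm{d}}
\newcommand{\edr}{\mathrm{e}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\eps}{\varepsilon}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}

\begin{document}

\title{Mixtures of geometric distributions as stationary search costs driven by a subordinator}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Under the Move-to-Front rule, each requested object is put on top of a heap. The stationary search cost counts the objects that lie above the requested one in equilibrium. When the request probabilities are the normalized jumps of a subordinator, the law of this cost is a known functional of the Laplace exponent $\psi$. We ask which laws can be attained. We show that every mixture of non-degenerate geometric distributions is attained. The subordinator is found by solving a Schr\"odinger system, and it is unique up to scale among those for which $\psi'\circ\psi^{-1}$ is completely monotone. Other laws are attained as well, but these mixtures form the largest convex set of attainable laws that contains the geometric ones. As an application, every Gibbs-type prior that is discrete with infinitely many atoms has exactly the search cost distribution of a subordinator. For the Pitman--Yor process with $0<\gamma<1$ and $\theta>0$, the subordinator we construct has small jumps of index $\gamma$, and its moment of order $r>0$ is finite precisely when $r<1+\theta/\gamma$.
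\end{abstract}

\section{Introduction}

The Move-to-Front (MtF) rule keeps a list of items in the order of their most recent requests. With independent requests, the list in equilibrium is a size-biased permutation of the request probabilities (\citealp{donnelly}). The main quantity of interest is the stationary search cost $S$, the number of items that precede the requested one. Its distribution for given probabilities was studied by \cite{fh} and \cite{jele}. Limits for long lists with random weights can be found in \cite{bhp}, \cite{hh} and \cite{bf}. \cite{kingman} proposed to generate the probabilities by normalizing a subordinator, and found the mean of $S$ in the gamma and stable cases. \cite{lp} obtained the mean for a general subordinator, and \cite{llp} all the moments in the stable case. The work closest to ours is that of \cite{kll}, who express the whole law of $S$ through the Laplace exponent $\psi$. They compute its moments for the generalized gamma process and, by running that process up to a random time, for the Pitman--Yor process. In the latter case $S+1$ is a single draw from a GEM distribution; larger samples are studied by \cite{py17}.

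These contributions start from a model and compute the search cost. We start from a distribution and ask whether some subordinator has it as its search cost. To our knowledge this question has not been considered. The two examples of \cite{kll} give it a concrete form. Apart from the Dirichlet and stable cases, a Pitman--Yor process is not a normalized subordinator (see \citealp{lpw}), which is why a random time is needed to reach it. Does the random time produce a search cost distribution that no subordinator could have produced?

We prove that it does not, and we determine the subordinators for which mixing is redundant in this sense. The basic result is that every mixture of non-degenerate geometric laws is the search cost distribution of a subordinator. The subordinator can be chosen, uniquely up to scale, in the class $\cM$ defined by the complete monotonicity of $\psi'\circ\psi^{-1}$. On this class the formula of \cite{kll} turns out to be a Schr\"odinger system, the pair of equations that underlies entropic optimal transport; see \cite{leonard}. The solvability of such systems is classical and is due to \cite{fortet}, \cite{beurling} and \cite{jamison}. Our contribution to this part is the reduction, together with the fact that the solution always defines a subordinator.

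We also prove a converse. Any convex set of attainable laws in which $\P(S=0)$ can be made arbitrarily small consists of geometric mixtures. It follows that the mixtures of a subordinator, over its time horizon and its total mass, all have attainable search costs if and only if the subordinator belongs to $\cM$. The set of all attainable laws is strictly larger than the set of geometric mixtures and is not convex. We do not describe it completely, and we claim uniqueness only within $\cM$.

\subsubsection*{Outline of the paper}

Section 2 recalls the law of the search cost and rewrites it in a convenient variable. Section 3 contains the existence theorem and describes the jumps of the resulting subordinator. Section 4 gives the converse and the characterization of $\cM$. Section 5 applies the results to the generalized gamma process, the Pitman--Yor process and Gibbs-type priors.

\section{The search cost of an infinite list}

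Let $p=(p_i)_{i\ge1}$ be a random sequence of positive numbers with sum one. Let $E_1,E_2,\dots$ be standard exponential variables, independent of each other and of $p$. Item $i$ is given the \textit{age} $E_i/p_i$, which represents the time since its last request. The stationary list arranges the items by increasing age. Given $p$, and independently of the ages, item $i$ is requested with probability $p_i$, and $S$ is the number of items of smaller age. If $(\tilde p_i)$ is the size-biased permutation of $p$, then
\begin{equation}\label{sb}
\P(S=k)=\E[\tilde p_{k+1}],\qquad k=0,1,\dots
\end{equation}
Prescribing the law of $S$ therefore amounts to prescribing all the expected size-biased weights.

To obtain a list of $n$ items, give the $p_i$'s independent uniform locations in $[0,1]$, and merge those that fall in the same interval $((c-1)/n,c/n]$, $c=1,\dots,n$. Let $S_n$ be the stationary search cost of this list. For the normalized jumps of a subordinator, the merged weights are the normalized increments used by \cite{kll}.

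\begin{lem}\label{finite}
The law of $S$ determines the law of $S_n$ for every $n$, and $S_n\to S$ in distribution.
\end{lem}

\begin{proof}
Label each item with the index $c$ of its interval. Given $p$ and the labels, the least ages of the $n$ classes are independent and exponential, with rates equal to the merged weights. Hence the order in which the labels first appear along the infinite list is the stationary order of the merged list. The labels $c_1,c_2,\dots$, read along the infinite list, are independent, uniform on $\{1,\dots,n\}$, and independent of $S$. We may thus take $S_n$ to be the number of distinct labels that precede the first appearance of the label $c_{S+1}$. This proves the first claim. Moreover, $S_n=S$ whenever $c_1,\dots,c_{S+1}$ are distinct, and this event has probability tending to one.
\end{proof}

Throughout, a \textit{subordinator} $\xi=\{\xi_t:t\ge0\}$ has no drift, no killing and an infinite L\'evy measure $\nu$. Thus $\E[\edr^{-x\xi_t}]=\edr^{-t\psi(x)}$, where
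\[
\psi(x)=\int_0^\infty(1-\edr^{-xy})\,\nu(\ddr y)
\]
is an increasing bijection of $[0,\infty)$ with $\psi'(\infty)=0$. The search cost of $\xi$ is that of its jumps on $[0,1]$ divided by $\xi_1$. We write $\cR$ for the set of laws obtained in this way and call them \textit{attainable}. Put $\Pi_k(\lambda)=\edr^{-\lambda}\lambda^k/k!$.

\begin{thm}[\citealp{kll}]\label{known}
The search cost of a subordinator satisfies, for $k\ge0$,
\[
\P(S=k)=-\int_0^\infty\!\!\int_0^\infty\psi''(x+a)\,\edr^{-\psi(x)}\,\Pi_k\big(\psi(x+a)-\psi(x)\big)\,\ddr a\,\ddr x .
\]
\end{thm}

We shall work with the function
\[
g(u)=\psi'\big(\psi^{-1}(u)\big),\qquad u>0,
\]
an analogue of the limiting miss probability in \citet[equation (33)]{hh}. It is positive and decreases from $\E[\xi_1]\in(0,\infty]$ to $0$. It is convex, because $g'\circ\psi=(\log\psi')'$ and $\psi'$ is log-convex. It determines $\psi$ through
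\begin{equation}\label{inverse}
\psi^{-1}(u)=\int_0^u\frac{\ddr v}{g(v)},
\end{equation}
and multiplying $\xi$ by a positive constant multiplies $g$ by the same constant. The next lemma restates Theorem \ref{known} in terms of $g$, and also keeps track of the total mass.

\begin{lem}\label{joint}
For $x>0$, $u=\psi(x)$ and $k\ge0$,
\begin{equation}\label{mecke}
\E\big[\xi_1\edr^{-x\xi_1};\,S=k\big]=-\edr^{-u}\int_0^\infty g'(u+\lambda)\,\Pi_k(\lambda)\,\ddr\lambda .
\end{equation}
Consequently $\P(S=k)=\E[\Pi_k(\Lambda)]$, where $\Lambda$ takes values in $(0,\infty)$ and has survival function
\begin{equation}\label{T}
T_g(\lambda)=\int_0^\infty\edr^{-u}R_u(\lambda)\,\ddr u,\qquad R_u(\lambda)=\frac{g(u+\lambda)}{g(u)}.
\end{equation}
\end{lem}

\begin{proof}
Let $y_i$ be the jumps. The ages $E_i/y_i$ give the same order as $E_i/p_i$. Under the probability with density $\edr^{-x\xi_1+\psi(x)}$, the pairs $(y_i,E_i/y_i)$ form a Poisson process with intensity $y\edr^{-y(x+a)}\nu(\ddr y)\,\ddr a$. The number of points of age less than $a$ has mean $\psi(x+a)-\psi(x)$. Item $i$ is requested with probability $y_i/\xi_1$, so by the Mecke formula the left-hand side of \eqref{mecke} equals
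\[
\edr^{-\psi(x)}\int_0^\infty\!\!\int_0^\infty y^2\edr^{-y(x+a)}\,\nu(\ddr y)\;\Pi_k\big(\psi(x+a)-\psi(x)\big)\,\ddr a .
\]
The inner integral is $-\psi''(x+a)$. With $\lambda=\psi(x+a)-u$ we have $\psi''(x+a)\,\ddr a=g'(u+\lambda)\,\ddr\lambda$, which gives \eqref{mecke}. Integrating over $x$, with $\ddr x=\ddr u/g(u)$, shows that $S$ is mixed Poisson with mixing density $-\int_0^\infty\edr^{-u}g'(u+\lambda)g(u)^{-1}\ddr u$. Since $g(\infty)=0$, this gives \eqref{T}.
\end{proof}

The laws of $S$ and $\Lambda$ determine each other, since $\E[(1-v)^S]=\E[\edr^{-v\Lambda}]$ for $v\in(0,1)$.

\section{Subordinators with a prescribed search cost distribution}

A smooth function $f$ on $(0,\infty)$ is \textit{completely monotone} if $(-1)^nf^{(n)}\ge0$ for all $n\ge0$. Equivalently, it is the Laplace transform of a measure on $[0,\infty)$. Such functions are log-convex, and their class is closed under products and finite pointwise limits; see \citet[Chapter 1]{ssv}.

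For $s\in(0,\infty)$ let
\[
G_s(k)=\frac{s}{(1+s)^{k+1}}=\int_0^\infty\Pi_k(\lambda)\,s\edr^{-s\lambda}\,\ddr\lambda,\qquad k\ge0,
\]
be the geometric law with mean $1/s$. Let $\cG$ be the set of mixtures $\int G_s\,\tau(\ddr s)$, where $\tau$ is a probability measure on $(0,\infty)$. A mixed Poisson law equals this mixture if and only if $\P(\Lambda>\lambda)=\int\edr^{-s\lambda}\tau(\ddr s)$ for all $\lambda>0$.

Let $\cM$ be the class of subordinators for which $g$ is completely monotone, that is,
\begin{equation}\label{gm}
g(u)=\int\edr^{-su}\,m(\ddr s)
\end{equation}
for a measure $m$ on $(0,\infty)$. Putting $u=\psi(x)$ and inverting Laplace transforms, we see that \eqref{gm} is equivalent to
\begin{equation}\label{self}
y\,\nu(\ddr y)=\int\P(\xi_s\in\ddr y)\,m(\ddr s).
\end{equation}
In words, the size-biased L\'evy measure is a mixture of the marginal laws of the subordinator itself. For $\xi\in\cM$, inserting \eqref{gm} in \eqref{T} gives $T_g(\lambda)=\int\edr^{-s\lambda}\tau(\ddr s)$, where
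\begin{equation}\label{tau}
\tau(\ddr s)=H(s)\,m(\ddr s),\qquad H(s)=\int_0^\infty\frac{\edr^{-(1+s)u}}{g(u)}\,\ddr u=\E\Big[\frac1{\xi_{1+s}}\Big].
\end{equation}
Hence the search cost of $\xi$ lies in $\cG$. Our main result states that this correspondence can be inverted.

\begin{thm}\label{main}
For every probability measure $\tau$ on $(0,\infty)$ there is a subordinator $\xi\in\cM$ whose search cost satisfies
\[
\P(S=k)=\int\frac{s}{(1+s)^{k+1}}\,\tau(\ddr s),\qquad k\ge0.
\]
Within $\cM$, the law of $\xi$ is unique up to multiplication of $\xi$ by a positive constant.
\end{thm}

With $\mu(\ddr u)=\edr^{-u}\ddr u/g(u)$, equations \eqref{gm} and \eqref{tau} read
\[
\mu(\ddr u)\int\edr^{-su}m(\ddr s)=\edr^{-u}\ddr u,\qquad m(\ddr s)\int\edr^{-su}\mu(\ddr u)=\tau(\ddr s).
\]
This is the Schr\"odinger system for the kernel $\edr^{-su}$, with a standard exponential marginal and the marginal $\tau$. It is covered by the general theory in \cite{jamison}. For this kernel a direct solution is short and needs no moment condition on $\tau$, so we include it.

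\begin{proof}
Put $T(\lambda)=\int\edr^{-s\lambda}\tau(\ddr s)$. We first find a positive completely monotone $g$ with $T_g=T$. We then show that it comes from a subordinator, and finally prove uniqueness.

\smallskip
\textit{Step 1: finite mixtures.} Let $\tau=\sum_{i=1}^d\tau_i\delta_{s_i}$ with all $\tau_i>0$. The function
\begin{equation}\label{Phi}
\Phi(c)=\sum_{i=1}^d\tau_ic_i-\int_0^\infty\edr^{-u}\log\Big(\sum_{i=1}^d\edr^{c_i-s_iu}\Big)\ddr u,\qquad c\in\mathbb R^d,
\end{equation}
is continuously differentiable, and it does not change when a constant is added to all the $c_i$'s. If $\max_ic_i=0$, then $\Phi(c)\le\sum_i\tau_ic_i+\max_is_i$, which tends to $-\infty$ as $|c|\to\infty$. Hence $\Phi$ has a global maximizer $c$. Put $g(u)=\sum_i\edr^{c_i-s_iu}$. The equations $\partial\Phi/\partial c_i=0$ say that $\tau_i=\edr^{c_i}\int_0^\infty\edr^{-(1+s_i)u}g(u)^{-1}\ddr u$. Therefore $T_g=T$.

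\smallskip
\textit{Step 2: general mixtures.} Take finitely supported probability measures $\tau^{(j)}$ on $(0,\infty)$ that converge weakly to $\tau$. Let $g_j$ be given by Step 1, rescaled so that $g_j(1)=1$. Then $T_{g_j}\to T$ pointwise.

Fix $a\in(0,1)$. Since $T(0+)=1$, there is $\lambda>0$ such that $1-T_{g_j}(\lambda)\le(1-\edr^{-a})/2$ for all large $j$. By log-convexity, $g_j(u+\lambda)/g_j(u)$ is non-decreasing in $u$. Hence
\[
1-T_{g_j}(\lambda)\ge\int_0^a\edr^{-u}\Big(1-\frac{g_j(u+\lambda)}{g_j(u)}\Big)\ddr u\ge(1-\edr^{-a})\Big(1-\frac{g_j(a+\lambda)}{g_j(a)}\Big),
\]
and so $g_j(u+\lambda)\ge g_j(u)/2$ for all $u\ge a$ and all large $j$. As $a$ is arbitrary, the decreasing functions $g_j$ are uniformly bounded, and bounded away from zero, on each compact subset of $(0,\infty)$. By Helly's theorem a subsequence converges pointwise to a positive function $g$, which is completely monotone. The ratios in \eqref{T} are at most one, so dominated convergence gives $T_g=T$. Finally, $T(\lambda)\ge g(\infty)\int_0^1\edr^{-u}g(u)^{-1}\ddr u$ and $T(\infty)=0$, so $g(\infty)=0$.

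\smallskip
\textit{Step 3: the subordinator.} Since $1/g$ is positive and increasing, \eqref{inverse} defines an increasing bijection $\psi$ of $[0,\infty)$. It is smooth on $(0,\infty)$ and satisfies $\psi'=g\circ\psi$. If $f$ is completely monotone, then
\[
-(f\circ\psi)'=(-f'g)\circ\psi,
\]
and $-f'g$ is again completely monotone. Starting from $f=g$, induction shows that each $(-1)^n\psi^{(n+1)}$ is a completely monotone function composed with $\psi$, and is therefore non-negative. Thus $\psi$ is a Bernstein function. The relations $\psi(0+)=0$, $\psi'(\infty)=0$ and $\psi(\infty)=\infty$ show that it has no killing, no drift and an infinite L\'evy measure. By Lemma \ref{joint}, the corresponding subordinator has the required search cost.

\smallskip
\textit{Step 4: uniqueness.} Suppose that two members of $\cM$, with functions $g,H$ and $\hat g,\hat H$, have this search cost. By uniqueness of Laplace transforms, both satisfy \eqref{tau} with the same $\tau$. In particular $H$ and $\hat H$ are positive and finite $\tau$-almost everywhere. The measure
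\[
\pi(\ddr u,\ddr s)=\frac{\edr^{-(1+s)u}}{g(u)H(s)}\,\ddr u\,\tau(\ddr s)
\]
and its analogue $\hat\pi$ both have marginals $\edr^{-u}\ddr u$ and $\tau$. Moreover $\ddr\hat\pi/\ddr\pi=a(u)/b(s)$, where $a=g/\hat g$ and $b=\hat H/H$. The bounded function $\arctan a(u)-\arctan b(s)$ has the same integral under $\pi$ and $\hat\pi$. Hence
\[
\int\big(\arctan a(u)-\arctan b(s)\big)\Big(\frac{a(u)}{b(s)}-1\Big)\,\pi(\ddr u,\ddr s)=0 .
\]
The integrand is positive unless $a(u)=b(s)$. Thus $a(u)=b(s)$ almost everywhere for $\ddr u\,\tau(\ddr s)$, and the continuous function $a$ is constant. By \eqref{inverse}, the two subordinators differ only in scale.
\end{proof}

The subordinator is rarely explicit. Nevertheless, the behaviour of its small and large jumps can be read from the prescribed law.

\begin{thm}\label{jumps}
Let $\tau$ and $\xi$ be as in Theorem \ref{main}.
\begin{itemize}
\item[(i)] Suppose that $\P(S\ge k)\sim Ak^{-\beta}$ as $k\to\infty$, with $A,\beta>0$, and put $\gamma=1/(1+\beta)$. Then $\E[1/\xi_1]<\infty$ and
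\[
\nu(y,\infty)\sim\frac1{\Gamma(1-\gamma)}\Big(\frac{A}{\gamma\,\E[1/\xi_1]}\Big)^{\gamma}y^{-\gamma},\qquad y\downarrow0 .
\]
\item[(ii)] For every real $r\ge1$, one has $\E[\xi_1^r]<\infty$ if and only if $\int s^r\,\tau(\ddr s)<\infty$.
\end{itemize}
\end{thm}

\begin{proof}
(i) We use Karamata's Tauberian theorem and its version for monotone densities (\citealp[Section XIII.5]{feller}). Since $\P(S\ge k)=\int\edr^{-k\log(1+s)}\tau(\ddr s)$, the assumption gives $\tau(0,s]\sim As^\beta/\Gamma(1+\beta)$ as $s\downarrow0$. In particular $m(0,1/2]>0$. As $g(u)\ge m(0,1/2]\,\edr^{-u/2}$, the value $H(0)=\E[1/\xi_1]$ is finite, and $H(s)\to H(0)$ as $s\downarrow0$. By \eqref{tau}, $m(0,s]\sim\tau(0,s]/H(0)$, and hence $g(u)\sim Au^{-\beta}/H(0)$ as $u\to\infty$. Now \eqref{inverse} yields
\[
\psi^{-1}(u)\sim\frac{\gamma H(0)}{A}\,u^{1/\gamma},\qquad\psi(x)\sim\Big(\frac{Ax}{\gamma H(0)}\Big)^\gamma
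\]
at infinity. The claim follows because $\psi(x)/x$ is the Laplace transform of the monotone function $y\mapsto\nu(y,\infty)$.

(ii) By \eqref{gm} and \eqref{tau}, $\int s\,\tau(\ddr s)=\int_0^\infty\edr^{-u}(-g'(u)/g(u))\,\ddr u$. The function $-g'/g$ is non-increasing, so this integral is finite if and only if $g(0+)=\E[\xi_1]$ is finite. This settles the case $r=1$.

For $r>1$ we may therefore assume that $\E[\xi_1]<\infty$. Then $m$ is a finite measure. Also $H(s)$ is finite for large $s$, and $(1+s)H(s)=\int_0^\infty\edr^{-v}g(v/(1+s))^{-1}\ddr v$ decreases to $1/\E[\xi_1]$ as $s\to\infty$. Thus $\int s^r\tau(\ddr s)$ is finite if and only if $\int s^{r-1}m(\ddr s)$ is finite. On the other hand, by \citet[Theorem 25.3]{sato} and \eqref{self}, $\E[\xi_1^r]$ is finite if and only if
\[
\int y^r\,\nu(\ddr y)=\int\E[\xi_s^{r-1}]\,m(\ddr s)<\infty .
\]
The law of large numbers and Fatou's lemma give $\liminf_{s\to\infty}s^{1-r}\E[\xi_s^{r-1}]>0$, which proves the ``only if'' part. For the converse, put $q=\max\{1,r-1\}$. Minkowski's inequality gives $\E[\xi_s^{r-1}]\le(\lceil s\rceil\,\|\xi_1\|_q)^{r-1}$, and the ``if'' part follows by induction on $\lceil r\rceil$.
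\end{proof}

\section{Mixtures of subordinators}

By Theorem \ref{main}, $\cR$ contains the convex set $\cG$. We now show that this convex set cannot be enlarged.

\begin{thm}\label{maximal}
Let $Q,Q_1,Q_2,\dots$ be laws on the non-negative integers with $Q_j(0)\to0$. Suppose that $\eps Q+(1-\eps)Q_j\in\cR$ for all $j$ and all $\eps\in[0,1]$. Then $Q\in\cG$. In particular, $\cG$ is the largest convex subset of $\cR$ that contains all the geometric laws $G_s$.
\end{thm}

\begin{proof}
The laws $Q$ and $Q_j$ belong to $\cR$, so they are mixed Poisson. Let $T$ be the survival function of the mixing variable of $Q$. For $\eps\in(0,1/3)$, choose $j$ with $Q_j(0)\le\eps^2$. The mixing variable $\Lambda_j$ of $Q_j$ satisfies $\P(\Lambda_j\le\lambda)\le\edr^\lambda\E[\edr^{-\Lambda_j}]\le\edr^\lambda\eps^2$. Take a subordinator whose search cost has law $\eps Q+(1-\eps)Q_j$. We suppress the dependence of its functions $\psi$, $g$ and $R_u$ on $\eps$. For each fixed $\lambda$,
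\begin{equation}\label{small}
1-T_g(\lambda)=\eps\,(1-T(\lambda))+O(\eps^2),\qquad\text{and}\qquad1-T_g(1)\le2\eps .
\end{equation}
We shall show that the increments of $T_g$ agree, up to $o(\eps)$, with those of a completely monotone function.

\smallskip
\textit{Step 1: $g$ is almost constant on a long interval.} Put $\rho=-g'/g$. We claim that, for every $\delta\in(0,1]$,
\begin{equation}\label{flat}
\rho(u)\le\frac{64\eps}{\delta^2}\qquad\text{whenever}\quad\delta\le u\le\frac{\delta^2}{64\eps}.
\end{equation}
We may assume that $\eps\le\delta/64$, since otherwise the range is empty. For $u<\delta/2$ we have $R_u(1)\le g(\delta)/g(\delta/2)$. Since $1-\edr^{-\delta/2}\ge\delta/4$, equations \eqref{T} and \eqref{small} give
\[
1-\frac{g(\delta)}{g(\delta/2)}\le\frac{8\eps}{\delta}\le\frac12 .
\]
By convexity of $g$,
\[
-g'(\delta)\le\frac2\delta\big(g(\delta/2)-g(\delta)\big)\le\frac{16\eps}{\delta^2}\,g(\delta/2)\le\frac{32\eps}{\delta^2}\,g(\delta).
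\]
For $u$ in the stated range, convexity now gives $g(u)\ge g(\delta)/2$ and $-g'(u)\le-g'(\delta)$. This proves \eqref{flat}.

\smallskip
\textit{Step 2: a completely monotone approximation.} For $u>0$ and $x=\psi^{-1}(u)$, put
\[
\tilde R_u(\lambda)=\frac{\psi'\big(x+\lambda/g(u)\big)}{\psi'(x)} .
\]
This is completely monotone in $\lambda$, because $\psi'$ is. We claim that
\begin{equation}\label{approx}
0\le\tilde R_u(\lambda)-R_u(\lambda)\le\big(1-R_u(\lambda)\big)^2\le\min\{1,\lambda^2\rho(u)^2\}.
\end{equation}
Write $R=R_u(\lambda)$ and $t=\int_u^{u+\lambda}\ddr v/g(v)$. Then $\psi(x+t)=u+\lambda$ and $Rt\le\lambda/g(u)\le t$. The function $\chi(a)=1-\psi'(x+a)/\psi'(x)$ is increasing and concave, with $\chi(0)=0$ and $\chi(t)=1-R$. Hence
\[
R(1-R)\le\chi(Rt)\le1-\tilde R_u(\lambda)\le1-R .
\]
This gives the first two inequalities in \eqref{approx}. The last one follows from the convexity of $g$.

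\smallskip
\textit{Step 3: passage to the limit.} Take $\delta=\eps^{1/5}$ and consider the completely monotone function
\[
V_\eps(\lambda)=\frac1\eps\int_\delta^\infty\edr^{-u}\tilde R_u(\lambda)\,\ddr u .
\]
Fix $0<\lambda<\lambda'$ and let $\eps\to0$. By \eqref{flat} and \eqref{approx},
\[
0\le\int_\delta^\infty\edr^{-u}\big(\tilde R_u(\lambda)-R_u(\lambda)\big)\ddr u\le(64\lambda)^2\eps^{6/5}+\exp\big(-\eps^{-3/5}/64\big)=o(\eps),
\]
and likewise at $\lambda'$. Uniformly in $u<\delta$, we also have
\[
0\le R_u(\lambda)-R_u(\lambda')\le(\lambda'-\lambda)\,\rho(u+\lambda)=O(\eps),
\]
where \eqref{flat} is applied with $\min\{\lambda,1\}$ in place of $\delta$. The interval $(0,\delta)$ thus contributes $O(\eps\delta)=o(\eps)$ to $T_g(\lambda)-T_g(\lambda')$. Together with \eqref{small}, this yields
\[
V_\eps(\lambda)-V_\eps(\lambda')=\frac{T_g(\lambda)-T_g(\lambda')}{\eps}+o(1)\longrightarrow T(\lambda)-T(\lambda').
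\]
For each $c>0$ the function $V_\eps(\cdot)-V_\eps(\cdot+c)$ is completely monotone, and hence so is $T(\cdot)-T(\cdot+c)$. Letting $c\to\infty$ shows that $T$ is completely monotone. Since $T(0+)=1$ and $T(\infty)=0$, it is the Laplace transform of a probability measure on $(0,\infty)$. Thus $Q\in\cG$.

The last assertion follows from Theorem \ref{main} and the choice $Q_j=G_{1/j}$.
\end{proof}

We can now decide when mixing a subordinator yields new search cost distributions. Let $Z$ be a random variable in $(0,\infty)$ independent of $\xi$, and let $h\ge0$ be a measurable function with $\E[h(Z,\xi_Z)]=1$. By a \textit{mixture of $\xi$} we mean the sequence of jumps of $\xi$ on $[0,Z]$, divided by $\xi_Z$, under the probability with density $h(Z,\xi_Z)$. The case $h\equiv1$ is the construction by a random time used in \cite{kll}. The case $Z\equiv1$ gives Poisson--Kingman models in the sense of \cite{pitman}.

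\begin{thm}\label{mixing}
For a subordinator $\xi$ the following are equivalent:
\begin{itemize}
\item[(i)] every mixture of $\xi$ has the search cost distribution of some subordinator;
\item[(ii)] every mixture of $\xi$ has its search cost distribution in $\cG$;
\item[(iii)] $\xi\in\cM$.
\end{itemize}
If $\E[\xi_1]<\infty$ and $\xi\notin\cM$, then (i) already fails for $h\equiv1$ and a variable $Z$ taking two values.
\end{thm}

\begin{proof}
Assume (iii). Inserting \eqref{gm} in \eqref{mecke} gives
\[
\E\big[\xi_1\edr^{-x\xi_1};\,S=k\big]=\int G_s(k)\,\edr^{-(1+s)\psi(x)}\,m(\ddr s)=\int G_s(k)\,\E\big[\edr^{-x\xi_{1+s}}\big]\,m(\ddr s).
\]
By uniqueness of Laplace transforms, for every measurable $h\ge0$,
\begin{equation}\label{PK}
\E\big[h(\xi_1);\,S=k\big]=\int G_s(k)\;\E\Big[\frac{h(\xi_{1+s})}{\xi_{1+s}}\Big]\,m(\ddr s).
\end{equation}
The subordinator $t\mapsto\xi_{zt}$ has the function $u\mapsto zg(u/z)$, so it also belongs to $\cM$. We apply \eqref{PK} to it with $h(z,\cdot)$ and integrate over the law of $Z$. This represents the search cost distribution of the mixture as $\int G_s\,\tau(\ddr s)$ for a measure $\tau$ on $(0,\infty)$. Summation over $k$ shows that $\tau$ has mass one. Thus (iii) implies (ii), and (ii) implies (i) by Theorem \ref{main}.

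For the remaining implications, let $Q^{(z)}$ be the search cost distribution of $t\mapsto\xi_{zt}$. By \eqref{T}, its mixing variable has survival function
\[
T^{(z)}(\lambda)=\int_0^\infty\edr^{-u}\,\frac{g((u+\lambda)/z)}{g(u/z)}\,\ddr u .
\]
Suppose that $Q^{(z)}\in\cG$ for all $z>0$, as is the case under (ii). Then
\[
\lambda\mapsto\frac{T^{(z)}(z\lambda)}{c_z}=\frac z{c_z}\int_0^\infty\edr^{-zu}\,\frac{g(u+\lambda)}{g(u)}\,\ddr u,\qquad c_z=z\int_0^1\frac{\edr^{-zu}}{g(u)}\,\ddr u,
\]
is completely monotone. Let $z\to\infty$. The range $u>1$ contributes at most $\edr^{-z}/c_z$, which vanishes because $c_z\ge(\edr^{-z/2}-\edr^{-z})/g(1/2)$. On $(0,1)$, the probability density $z\edr^{-zu}/(c_zg(u))$ concentrates at $0$. Hence the displayed function converges to $g(\lambda)$, and (iii) holds.

If $\E[\xi_1]=g(0+)$ is finite, then $T^{(z)}(\lambda)\to1$ for every $\lambda$ as $z\to\infty$, so that $Q^{(z)}(0)\to0$. If moreover $\xi\notin\cM$, the preceding paragraph provides $z$ with $Q^{(z)}\notin\cG$. By Theorem \ref{maximal}, some law $\eps Q^{(z)}+(1-\eps)Q^{(j)}$ is not attainable. This is the last assertion.

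Finally, assume (i), with no condition on the mean. The laws of the mixtures of $\xi$ form a convex set, since they depend linearly on the measure $h(z,y)\,\P(Z\in\ddr z)\,\P(\xi_z\in\ddr y)$, and measures of this form are closed under convex combinations. The choice $Z\equiv j$ and $h(z,y)=\edr^{-y+z\psi(1)}$ gives the jumps on $[0,j]$ of the subordinator with L\'evy measure $\edr^{-y}\nu(\ddr y)$, which has finite mean. Its search cost distribution $Q_j$ therefore satisfies $Q_j(0)\to0$. Theorem \ref{maximal} now gives (ii).
\end{proof}

\noindent{\bf Remark:} For the Dickman subordinator, $\nu(\ddr y)=y^{-1}\ddr y$ on $(0,1)$, one finds $g(0)=1$, $g'(0)=-1/2$ and $g''(0)=1/12$. Thus $g$ is not log-convex, and this subordinator is not in $\cM$. The proof above shows that some $Q^{(z)}$ belongs to $\cR\setminus\cG$, and that $\cR$ is not convex. In terms of the Poisson mixing density, complete monotonicity is sufficient for attainability. Monotonicity is necessary, by Lemma \ref{joint} and the convexity of $g$. Both conditions define convex sets, so neither of them characterizes $\cR$.

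\section{The generalized gamma process and Gibbs-type priors}

For the gamma subordinator, $\psi(x)=\theta\log(1+x)$, we have $g(u)=\theta\edr^{-u/\theta}$. The Dirichlet process with total mass $\theta$ therefore has search cost distribution $G_{1/\theta}$. In these terms, Theorem \ref{main} says that any prior on $\theta\in(0,\infty)$ can be replaced by a change of L\'evy measure, with no effect on the search cost. As an explicit instance, take $\psi^{-1}(u)=\edr^u-1-u$. Then $g(u)=\sum_{j\ge1}\edr^{-ju}$ and $H(j)=1/(j(j+1))$. This subordinator matches the Dirichlet process whose total mass equals $1/j$ with probability $1/(j(j+1))$.

For the generalized gamma subordinator, $\psi(x)=((b+x)^\gamma-b^\gamma)/\gamma$ with $\gamma\in(0,1)$ and $b\ge0$, we have
\[
g(u)=(b^\gamma+\gamma u)^{-\beta},\qquad m(\ddr s)=\frac{s^{\beta-1}\edr^{-sb^\gamma/\gamma}}{\gamma^\beta\,\Gamma(\beta)}\,\ddr s,\qquad\beta=\frac1\gamma-1 .
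\]
It belongs to $\cM$, so by Theorem \ref{mixing} all its mixtures have attainable search costs.

The class $\cM$ also contains the first passage process of any spectrally negative L\'evy process with unbounded variation and non-negative mean. Indeed, $\psi^{-1}$ is then the Laplace exponent $\kappa$ of the L\'evy process (\citealp[Chapter VII]{bertoin}). By the L\'evy--Khintchine formula, $\kappa'$ is an unbounded Bernstein function. Hence $g=1/\kappa'$ is completely monotone and vanishes at infinity.

We turn to Gibbs-type priors. By \citet[Theorem 12]{gp}, the weights of those that are almost surely discrete with infinitely many atoms are of two kinds. They are either mixtures over $\theta\in(0,\infty)$ of Dirichlet weights, or mixtures over $t\in(0,\infty)$ of the normalized jumps of a $\gamma$-stable subordinator $\sigma$ conditioned on $\sigma_1=t$. The Pitman--Yor process with $\gamma\in(0,1)$ and $\theta>-\gamma$ is obtained by biasing the law of $\sigma$ by $\sigma_1^{-\theta}$; see \cite{py97}.

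\begin{thm}\label{gibbs}
Consider a Gibbs-type prior that is almost surely discrete with infinitely many atoms. There is a subordinator $\xi\in\cM$, unique in $\cM$ up to scale, that gives the same law to $S$, and the same law to $S_n$ for every $n$.

For the Pitman--Yor process with $\gamma\in(0,1)$ and $\theta>-\gamma$, it is the subordinator associated by Theorem \ref{main} with
\begin{equation}\label{PY}
\tau(\ddr s)=\frac{s^{1/\gamma-2}\,(1+s)^{-(1+\theta)/\gamma}}{B(1/\gamma-1,\,1+\theta/\gamma)}\,\ddr s .
\end{equation}
Its L\'evy measure satisfies $\nu(y,\infty)\sim Cy^{-\gamma}$ as $y\downarrow0$, for some $C\in(0,\infty)$. For $r\ge1$, one has $\E[\xi_1^r]<\infty$ if and only if $r<1+\theta/\gamma$.
\end{thm}

\begin{proof}
By Theorem \ref{main} and Lemma \ref{finite}, the first claim follows once the search cost distribution is shown to lie in $\cG$. This is clear for mixtures of Dirichlet processes.

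In the other case, take $\sigma$ to be the generalized gamma subordinator with $b=0$. The density $f$ of $\sigma_1$ is positive, bounded and continuous on $(0,\infty)$. Since $\sigma_{1+s}$ has the law of $(1+s)^{1/\gamma}\sigma_1$, equation \eqref{PK} gives, for almost every $t$,
\begin{equation}\label{cond}
\P(S=k\mid\sigma_1=t)=\int_0^\infty G_s(k)\,\frac{f\big(t(1+s)^{-1/\gamma}\big)}{t f(t)}\,\frac{s^{\beta-1}(1+s)^{-\beta-1}}{\gamma^\beta\,\Gamma(\beta)}\,\ddr s .
\end{equation}
The right-hand side is continuous in $t$ by dominated convergence. By \cite{ppy}, the conditional density of $(\tilde p_1,\dots,\tilde p_{k+1})$ at $(v_1,\dots,v_{k+1})$ is
\[
t^{-(k+1)\gamma}\,\frac{f\big(t(1-v_1-\dots-v_{k+1})\big)}{f(t)}
\]
times a factor that does not depend on $t$. Scheff\'e's lemma and \eqref{sb} show that the left-hand side of \eqref{cond} is continuous as well. Thus \eqref{cond} holds for every $t>0$. Integrating it against the mixing law of $t$ gives a member of $\cG$.

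For the Pitman--Yor process, apply \eqref{PK} to $\sigma$ with $h(y)$ proportional to $y^{-\theta}$. By scaling, $\E[\sigma_{1+s}^{-1-\theta}]$ is proportional to $(1+s)^{-(1+\theta)/\gamma}$, which gives \eqref{PY}. Writing $(a)_k$ for the rising factorial, we obtain
\[
\P(S\ge k)=\frac{(1+\theta/\gamma)_k}{((1+\theta)/\gamma)_k}\sim\frac{\Gamma((1+\theta)/\gamma)}{\Gamma(1+\theta/\gamma)}\,k^{-\beta},
\]
in agreement with the familiar stick-breaking formula. The density in \eqref{PY} is of order $s^{-2-\theta/\gamma}$ at infinity. The last two claims now follow from Theorem \ref{jumps}.
\end{proof}

For $\theta>0$, the two Pitman--Yor parameters thus govern opposite ends of the L\'evy measure. The small jumps have index $\gamma$, while the large jumps have moments up to the critical order $1+\theta/\gamma$. In particular, the matching subordinator is not a generalized gamma process.

\medskip

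\noindent{\bf Remark:} The $l$-th factorial moment of $\int G_s\,\tau(\ddr s)$ is $l!\int s^{-l}\tau(\ddr s)$. For \eqref{PY} and $\gamma<1/(l+1)$ it equals
\[
l!\,\frac{(1+\theta/\gamma)_l}{(1/\gamma-l-1)_l},
\]
which is the value found by \cite{kll}. Their Pitman--Yor moments are therefore also the moments for a single subordinator. The same expression shows that moment formulas need not identify the search cost distribution. Take for $1/s$ two different laws on $(0,\infty)$ with the moments of a lognormal variable (\citealp[Section VII.3]{feller}). Theorem \ref{main} gives two subordinators whose search costs have the same finite moments of every order, but different laws.

\end{document}
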